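# A RANKING IS NEARLY AS GOOD AS THE JOB SIZES ON EVERY INSTANCE OF NON-CLAIRVOYANT SCHEDULING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study non-clairvoyant scheduling on one machine to minimize total completion time, given an untrusted prediction. For deterministic algorithms, a predicted ranking of the jobs is known to give the same worst-case consistency–robustness trade-off as predicted job sizes. We ask whether this equivalence holds instance by instance. Let $V_R(p)$ be the least excess over the optimum that an $R$-robust algorithm can incur on the instance $p$, even when it is designed for $p$. We introduce *Staircase Round Robin*, which reads only the ranking and is $(R+1)$-robust. On every correctly ranked instance its excess is at most $(12+\frac4{R-1})V_R(p)$. Earlier ordinal algorithms keep all waiting jobs at one level of service, and we show that no such algorithm achieves a constant factor. A loss is unavoidable: no ordinal algorithm achieves a factor below 4, at robustness $R$ or asymptotically at robustness $R+o(R)$. At robustness $2R$ the loss disappears, and a ranking achieves excess at most $V_R(p)$ on every instance.

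## 1 INTRODUCTION

A single machine must process $n$ jobs so as to minimize the sum of their completion times. If the sizes are known, it is optimal to run the shortest job first (Smith, 1956). If a size is revealed only when its job ends, Round Robin is within a factor two of the optimum, and this is best possible (Motwani et al., 1994). A *learning-augmented* algorithm also receives a prediction. The prediction is either *numerical*, giving the sizes (Kumar et al., 2018), or *ordinal*, giving only their order (Lindermayr & Megow, 2022). The algorithm's *consistency* is its worst ratio to the optimum under a correct prediction, and its *robustness* is its worst ratio under any prediction. All algorithms in this paper are deterministic.

**The worst case is settled.** Wei & Zhang (2020) gave a lower bound for numerical predictions, by which consistency $1+\varepsilon$ forces robustness $\Omega(1/\sqrt\varepsilon)$. Anonymous (2026) reached this order from a ranking with Prediction-Drift Round Robin (PDRR), and Li et al. (2026) reached it from sizes. Benomar & Perchet (2026) determined the exact frontier. It is the same for both kinds of prediction, and their ordinal algorithm Maximal Robust Commitment (MRC) attains it.

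**A question about each instance.** That frontier is determined by instances of equal jobs, and other instances can be much cheaper. For $R\ge2$, define the *price of robustness* of an instance $p$ as

$$V_R(p)=\inf\{\mathrm{ALG}(p)-\mathrm{OPT}(p)\},$$

where the infimum is over $R$-robust algorithms given the correct sizes. A numerical algorithm can tailor its schedule to each prediction, so it can approach $V_R(p)$ for all $p$ at once. An ordinal algorithm must use one policy for all instances with the same ranking. PDRR, for example, always pays the excess $\varepsilon(\mathrm{OPT}-\sum_jp_j)$, however small $V_R(p)$ is. Can one ordinal algorithm stay close to $V_R(p)$ on every instance?

The closest earlier notion is the prediction-specific optimality of Li et al. (2025), whose scheduling result concerns two jobs with numerical predictions. We ask for instance optimality in the sense of Fagin et al. (2003), against a competitor with more information.

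**A ranking suffices up to a constant.** Our algorithm, *Staircase Round Robin* (SRR), is $(R+1)$-robust and has excess at most $(12+\frac4{R-1})V_R(p)$ (Theorems 6 and 7). Thus, whenever the sizes allow ratio $1+\varepsilon$ on an instance, the ranking allows $1+16\varepsilon$. The optimal order of the worst-case trade-off is a special case. The extra unit of robustness can be dropped at the cost of a factor $n^{O(1/R)}$ (Proposition 8). PDRR and MRC cannot give the guarantee of Theorems 6 and 7 with any constant, because they treat all waiting jobs alike (Proposition 13).

**The sizes are worth something.** No ordinal algorithm has a factor below 4, even with a small constant fraction more robustness (Theorem 12). This separates the two kinds of prediction for deterministic algorithms, although their worst-case frontiers coincide. The advantage is limited: at robustness $2R$, MRC is at least as good as every $R$-robust numerical algorithm on every correctly ranked instance (Theorem 9).

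**Proof overview.** Robustness imposes one covering constraint at each completion, which is met by serving jobs ahead of their turn. Such service behaves like a lease: it costs one unit at every completion until its job's turn comes. A numerical algorithm knows all the constraints in advance, while an ordinal one meets them online.

The coverage supplied by early service has two parts. The first depends only on the waiting jobs, and raising all of them together supplies it at no extra cost. The second is linear, and is largest at heights of service that many finished jobs have passed. SRR spends equally on the two. For the lower bound, we embed a leasing game into scheduling and play it on nested random intervals, a device from the parking permit problem (Meyerson, 2005).

## 2 PRELIMINARIES

This section turns robustness into covering constraints. Complete proofs of all statements are in Appendix A.

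**The problem.** Jobs have sizes $p_j>0$ and are available at time 0. Preemption is free and the machine never idles. We number the jobs by predicted rank, so the ranking is correct when $p_1\le\dots\le p_n$. The *excess* of a schedule is $\sum_jC_j-\mathrm{OPT}$. Following Anonymous (2026), we call the first unfinished job *preferred* and the other unfinished jobs the *pack*. Throughout, $R\ge2$ and $T(x)=x(x+1)/2$.

**Safety.** Let $x_j(t)$ be the service of job $j$ by time $t$, and put

$$F(t)=\sum_j\min\{C_j,t\},\qquad \Phi(x)=\sum_{i\le j}\min\{x_i,x_j\}.$$

The function $\Phi$ is concave, and $\Phi(p)=\mathrm{OPT}$. A schedule is *$\rho$-safe* at time $t$ if $F(t)\le\rho\,\Phi(x(t))$. The following criterion is due to Benomar & Perchet (2026), who extend the adversary of Wei & Zhang (2020).

**Lemma 1** (Safety). *A $\rho$-robust algorithm is $\rho$-safe at all times. For $\rho\ge2$, safety is preserved by Round Robin, and by any processing once at most $\rho$ jobs are unfinished.*

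**Profiles.** Fix a correctly ranked instance. Integrals are over the height of service $h\ge0$. Define

$$m_k=n-k,\qquad a_k(h)=|\{i\le k:p_i>h\}|,\qquad P_k=\int a_k,\qquad \Phi_k=\int T(a_k)=\sum_{i\le k}P_i.$$

The *demand* and the *yield* at stage $k$ are

$$d_k=m_kP_k-(R-1)\Phi_k,\qquad b_k(h)=R\,a_k(h)-m_k-1.$$

Both depend only on $p_1,\dots,p_k$. Given any schedule, let $t_k$ be its $k$-th smallest completion time. Its *profile* is

$$u_k(h)=|\{j:x_j(t_k)>h\}|-a_k(h).$$

We write $c_k=\int u_k$ and $e_k=\sum_{i<k}c_i$. The schedule need not finish the jobs in order.

**Lemma 2** (Profiles). *Every schedule has $t_k=P_k+c_k$ and excess $\sum_kc_k$. Its profiles satisfy*

$$0\le u_k\le m_k,\qquad u_{k+1}\ge u_k-1.\tag{1}$$

*It is $R$-safe at $t_k$ if and only if*

$$\int\big(R\,T(u_k)+b_ku_k\big)\ \ge\ d_k+e_k,\tag{2}$$

*and the two sides of (2) differ by exactly $R\Phi(x(t_k))-F(t_k)$.*

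**Plans.** Conversely, a *plan* is a sequence of real-valued step functions $u_k$ that satisfy (1) and vanish for $h\ge p_k$. We define $c_k$ and $e_k$ as above. In the *state* $x^k$ of the plan, jobs $1,\dots,k$ are complete and job $k+j$ has service

$$\int\min\{1,(u_k-j+1)^+\}.$$

Thus $u_k(h)$ counts the upcoming jobs that have been served at height $h$. Put $x^0=0$.

**Lemma 3** (Plans). *The states of a plan are nondecreasing, and a schedule through them has excess at most $\sum_kc_k$. At $x^k$ this schedule is $R$-safe if (3) holds, and $(R+1)$-safe if (4) holds:*

$$\int\big(R\,T(\lfloor u_k\rfloor)+b_ku_k\big)\ge d_k+e_k,\tag{3}$$

$$\int\big((R+1)\,T(\lfloor u_k\rfloor)+b_ku_k\big)\ge d_k.\tag{4}$$

*If the same condition holds at two consecutive states, the straight segment between them is also safe. Both conditions count as holding at $x^0$.*

## 3 STAIRCASE ROUND ROBIN

Section 3.1 defines SRR, and Section 3.2 gives the inequality behind its analysis.

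### 3.1 The algorithm

Raising the whole pack by one unit adds $T(m_k)$ to the excess. Raising only the next $u$ jobs adds $T(u)$, and still earns $b_ku$ in (2). Where the yield is high, this is a much cheaper way to meet a brief demand.

SRR therefore keeps a pack level $s_k$ and a *staircase* $v_k(h)$, starting from $s_0=0$ and $v_0=0$. Its plan is

$$u_k(h)=m_k\ \text{ for }h<s_k,\qquad u_k(h)=v_k(h)\ \text{ for }h\ge s_k.$$

**Update.** Suppose first that $p_k$ is known. Raise a price $\pi$ from zero, and set

$$g=\min\{\pi b_k^+,\ m_k+1-v_{k-1}\},\qquad v=(v_{k-1}+g-1)^+,\qquad s=s_{k-1}+\frac{\int gv}{T(m_k)}.$$

Once $v=m_k$ wherever $b_k>0$, hold $\pi$ fixed and raise $s$ alone. Stop at the first point where

$$Q:=(R-1)\,T(m_k)\,s+\int b_k^+v\ \ge\ d_k.\tag{5}$$

This defines $g_k$, $v_k$ and $s_k$. If $m_k+1\le R$, skip the procedure and take $g_k=0$, $v_k=(v_{k-1}-1)^+$ and $s_k=s_{k-1}$.

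Raising variables in proportion to their coefficients is the usual primal–dual rule for online covering with quadratic costs (see Azar et al., 2016). Here the variables also expire and are capped.

**Execution.** SRR does not know $p_k$. For each $z\ge p_{k-1}$, with $p_0=0$, let $x^k(z)$ be the state that the update would produce if $p_k=z$. This state is continuous and nondecreasing in $z$ (Appendix A.3), so the machine can follow it.

> **Algorithm 1: SRR with parameter $R$**
>
> For $k=1,\dots,n$:
> 1. Move in a straight line from the current state to $x^k(p_{k-1})$.
> 2. Follow $x^k(z)$ with increasing $z$ until job $k$ is complete.
>
> If the observations ever contradict the ranking, finish with Round Robin.

### 3.2 The lease inequality

**Lemma 4** (Lease inequality). *Let $g_1,\dots,g_n\ge0$, $v_0=0$ and $v_k=(v_{k-1}+g_k-1)^+$. For all integers $u_1,\dots,u_n$ satisfying (1),*

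$$\sum_kv_k\le\sum_kg_kv_k,\qquad \sum_kg_ku_k\le2\sum_ku_k+\frac12\sum_kg_kv_k.$$

*Proof idea.* The sequence $v$ is a queue drained at rate one. Each lease in $u$ has a profit, measured by $g_k-2$, that is bounded by the same queue drained at rate two.

## 4 CONSISTENCY

In this section the ranking is correct. We first show that a common level can replace the quadratic term of (2).

**Lemma 5** (Flattening). *For a schedule with excess $E$, put $U_k=\int T(u_k)$, $\sigma_0=0$ and $\sigma_k=\max_{i\le k}U_i/T(m_i)$. For every $k<n$,*

$$\sum_{i\le k}T(m_i)(\sigma_i-\sigma_{i-1})=\sum_{i<k}m_i\sigma_i+T(m_k)\sigma_k\ \le\ e_k+U_k\ \le\ E.$$

*Proof idea.* As jobs finish, $T(u)$ loses its value proportionally faster than $T(m)$ does.

**Theorem 6** (Consistency on every instance). *On every correctly ranked instance,*

$$\mathrm{SRR}(p)-\mathrm{OPT}(p)\ \le\ \Big(12+\frac4{R-1}\Big)V_R(p).$$

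*Proof idea.* Compare $s_k$ with the flattened level of a competitor. While $s_k$ is low, Lemma 5 pays for the update. Otherwise the competitor obtains more linear coverage than SRR, and Lemma 4 pays.

## 5 ROBUSTNESS

**Theorem 7** (Robustness). *SRR is $(R+1)$-robust.*

*Proof idea.* The stopping rule (5) implies (4).

The extra unit absorbs the term $e_k$ in (3). SRR can instead cover that term itself.

**Proposition 8** (Equal robustness). *For $R>6$ there is an $R$-robust ordinal algorithm whose excess on every correctly ranked instance is at most $\frac{12R-16}{R-6}\,n^{8/(R-6)}\,V_R(p)$.*

With twice the robustness, no staircase is needed and nothing is lost.

**Theorem 9** (Double robustness). *The ordinal algorithm MRC with parameter $2R$, which is $2R$-robust, has excess at most $V_R(p)$ on every correctly ranked instance.*

*Proof idea.* The inequality $au\le T(a)+T(u)$ trades the linear term of (2) for a doubling of $R$.

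## 6 A LOWER BOUND

A *leasing game* has days $1,\dots,H$ and a family of nonempty *patterns* $W\subseteq\{1,\dots,H-1\}$ of wet days. It also has finitely many *bands*, each with a rent $\mu_i>0$ and a rational age $\alpha_i>0$.

A *strategy* chooses $y_{t,i}\ge0$ with $y_{t+1,i}\ge y_{t,i}-1$, and pays $\sum_{t,i}\mu_iy_{t,i}$. It has *coverage* $q$ if $\sum_i\mu_i\alpha_iy_{t,i}\ge q$ on every wet day. It is *online* if its choices on day $t$ depend only on $W\cap[1,t]$. Let $\mathrm{off}(W)>0$ be the least cost of coverage 1 on $W$ subject to $y_{H,i}=0$ for all $i$.

**Lemma 10** (A hard game). *For every $c<4$ there are $\eta\in(0,\frac18]$ and a game in which every online strategy with coverage $1-4\eta$ pays more than $c(1+\eta)\,\mathrm{off}(W)$ on some pattern.*

*Proof idea.* Wet days come in nested spells of heavy-tailed length, with one band for each level of nesting. The offline player sizes each lease to its spell.

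**Lemma 11** (Embedding). *Fix a game, $\eta\in(0,\frac18]$, $C\ge1$ and an integer $A\ge H+2$. There are $\xi,\lambda>0$ with the following property. For every $R>2$ there are correctly ranked instances $p^W$ with a common number of jobs, an index $k_0$ with $m_{k_0+H}\ge A$, and disjoint intervals $I_i$ of lengths $\lambda\mu_i$, such that:*

*(a) $V_R(p^W)\le(1+\eta)\lambda\,\mathrm{off}(W)$ for every $W$.*

*(b) If a $(1+\xi)R$-robust ordinal algorithm has excess at most $C\,V_R(p^W)$ for every $W$, then the averages $y_{t,i}$ of its profiles $u_{k_0+t}$ over $I_i$ form an online strategy with coverage $1-4\eta$.*

*Proof idea.* The sizes are chosen so that the demand is slightly positive on wet days and slightly negative on dry days. The stakes are so small that finishing a later job early, to learn the pattern, costs too much.

**Theorem 12** (Lower bound). *For every $c<4$ there is $\xi>0$ such that, for every $R>2$, every $(1+\xi)R$-robust ordinal algorithm has excess greater than $c\,V_R(p)$ on some correctly ranked instance.*

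Call an ordinal algorithm *flat* if, under a correct ranking, it completes the jobs in order and the later jobs have equal service at each completion. PDRR and MRC are flat.

**Proposition 13** (One level is not enough). *For flat algorithms, Theorem 12 holds for every constant $c$.*

## 7 CONCLUSION

With one extra unit of robustness, a ranking matches the exact sizes on every instance up to a constant factor in the excess. As $R\to\infty$, the best such factor lies between 4 and 12. We have not determined its value. It also remains open whether a factor independent of $n$ is possible at exactly equal robustness.

## A PROOFS

### A.1 Preliminaries

**Proof of Lemma 1.** Keep the prediction, and give each job unfinished at time $t$ the size $x_j(t)+\epsilon$. The run up to $t$ is unchanged, so the algorithm pays at least $F(t)$. The optimum tends to $\Phi(x(t))$ as $\epsilon\to0$, which proves the first claim.

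With $r$ unfinished jobs, $F$ grows at rate $r$. The value $\Phi$ always grows at rate at least 1. Under Round Robin it grows at rate at least $T(r)/r\ge r/2$. ∎

**Proof of Lemma 2.** Let $N(h)=|\{j:p_j>h\}|$, so that $a_k=(N-m_k)^+$. At most $m_k$ jobs are unfinished at $t_k$. The number of jobs with service above $h$ therefore lies between $a_k$ and $N\le a_k+m_k$. This number is nondecreasing in $k$, while $a_{k+1}\le a_k+1$. This proves (1).

Elapsed time equals total service, so $t_k=P_k+c_k$. Since $\mathrm{OPT}=\sum_kP_k$, the excess is $\sum_kc_k$. Finally,

$$F(t_k)=\sum_{i\le k}t_i+m_kt_k=\Phi_k+m_kP_k+e_k+(m_k+1)c_k,\tag{6}$$

and $\Phi(x(t_k))=\int T(a_k+u_k)=\Phi_k+\int(a_ku_k+T(u_k))$. Subtracting gives the claim about (2). ∎

**Proof of Lemma 3.** Monotonicity follows from (1) and from $x^k_j\le p_k$. The state $x^k$ is reached at time $P_k+c_k$, which bounds the excess. Let $\bar F$ be computed as if job $k$ finished exactly then. Then $F\le\bar F$, and at $x^k$ the value of $\bar F$ is the right side of (6).

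Split $\Phi(x^k)=\Phi'+\Phi''$, where $\Phi''$ contains the terms with both indices above $k$. Service is nonincreasing along the pack, so

$$\Phi''=\sum_jj\,x^k_{k+j}\ge\int T(\lfloor u_k\rfloor).$$

For $i\le k$ we have $\min\{p_i,x^k_{k+j}\}\ge\int_0^{p_i}\min\{1,(u_k-j+1)^+\}$. Summing over $i$ and $j$ gives $\Phi'\ge\Phi_k+\int a_ku_k$. Hence

$$R\Phi(x^k)-\bar F\ge\int\big(R\,T(\lfloor u_k\rfloor)+b_ku_k\big)-d_k-e_k,$$

which proves the claim for (3).

For $i<k$ and $j>i$ we have $x^i_j\le\min\{p_i,x^k_j\}$, so $e_k\le\Phi'$. Adding the inequality $\Phi(x^k)\ge e_k+\int T(\lfloor u_k\rfloor)$ proves the claim for (4). On a segment, $\bar F$ is linear and $\Phi$ is concave. ∎

### A.2 Consistency

**Proof of Lemma 4.** For $r\in\{1,2\}$, let $w^r_0=0$ and $w^r_k=(w^r_{k-1}+g_k-r)^+$, where $r$ is an index. Then $w^2\le w^1=v$, and

$$w^r_k(g_k-r)=w^r_k(w^r_k-w^r_{k-1})\ge\tfrac12\big((w^r_k)^2-(w^r_{k-1})^2\big).$$

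Summing gives $r\sum_kw^r_k\le\sum_kg_kw^r_k\le\sum_kg_kv_k$. The case $r=1$ is the first claim.

By (1), $k+u_k$ is nondecreasing and at most $n$. Each set $D_j=\{k:k<j\le k+u_k\}$ is therefore empty or an interval ending at $j-1$. Each $k$ lies in exactly $u_k$ of these sets. Thus

$$\sum_k(g_k-2)u_k=\sum_{j\le n}\sum_{k\in D_j}(g_k-2)\le\sum_{j\le n}w^2_{j-1}\le\tfrac12\sum_kg_kv_k.\qquad∎$$

**Proof of Lemma 5.** The equality is summation by parts. Put $U_0=c_0=0$. We have $U_{i-1}-c_{i-1}=\int T((u_{i-1}-1)^+)$, which is at most $U_i$ by (1). It is also at most $T(m_i)\sigma_{i-1}$, because $T(u-1)/T(u)$ increases with $u$ and $u_{i-1}\le m_{i-1}$. Therefore

$$T(m_i)(\sigma_i-\sigma_{i-1})=\big(U_i-T(m_i)\sigma_{i-1}\big)^+\le U_i-U_{i-1}+c_{i-1}.$$

The right sides are nonnegative, and their sum over $i\le k$ is $U_k+e_k$. At $k=n-1$ this sum equals $E$, since $U_{n-1}=c_{n-1}$. ∎

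**Proof of Theorem 6.** Fix any $R$-robust algorithm. Let $u^*_k$ be its profiles on $p$ and $E^*$ its excess, and take $U_k$ and $\sigma_k$ from Lemma 5. By (2),

$$d_k\le R\,T(m_k)\sigma_k+\int b_k^+u_k^*.\tag{7}$$

For SRR, put $X_k=T(m_k)(s_k-s_{k-1})$ and $Y_k=\int g_kv_k$, with sums $X$ and $Y$. The update gives $Y_k\le X_k$. By Lemmas 3 and 4, the excess of SRR is at most

$$\sum_km_ks_k+\sum_k\int v_k\le X+Y\le2X.$$

Let $\theta=R/(R-1)$. Call a stage with $X_k>0$ *low* if $s_k\le\theta\sigma_k$, and *high* otherwise.

*Low stages.* Every height in $(s_{k-1},s_k]$ is reached by the sequence $\theta\sigma$ at some stage $i\le k$, where $T(m_i)\ge T(m_k)$. These intervals of heights are disjoint. By Lemma 5, the low stages contribute at most $\theta E^*$ to $X$.

*High stages.* Since $X_k>0$, condition (5) holds with equality. Comparing it with (7) gives $\int b_k^+(u^*_k-v_k)>0$. In particular $v_k<m_k$ somewhere in $\{b_k>0\}$. So $s$ was not raised alone, and $X_k=Y_k$.

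Let $\pi$ be the final price of the stage. Wherever $g_k<\pi b_k^+$, we have $v_k=m_k\ge u^*_k$. Hence

$$\int g_k(u^*_k-v_k)\ge\pi\int b_k^+(u^*_k-v_k)\ge0,$$

and so $X_k\le\int g_ku^*_k$.

Applying Lemma 4 at each height now gives $X\le\theta E^*+2E^*+X/2$. Thus $2X\le(8+4\theta)E^*$. Taking the infimum over the competing algorithm proves the theorem. ∎

### A.3 Robustness

**Proof of Theorem 7.** We first check that SRR is well defined on a correctly ranked instance. Consider a stage with $m_k+1>R$.

For $h\ge p_{k-1}$ we have $a_k\le1$, so $b_k<0$ there and $b_k^+$ does not depend on $z$. The demand is affine in $z$ with slope $m_k+1-R>0$. Since $b_k\ge b_{k-1}$, the staircase vanishes outside $\{b_k>0\}$. Along the update, $s$ and $v$ are continuous and nondecreasing. The value $Q$ is unbounded and strictly increases whenever either of them changes. Hence $x^k(z)$ is continuous and nondecreasing.

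If the level rises during the stage, then

$$(R-1)T(m_k)s_k\le d_k=\int_0^z\big(m_ka_k-(R-1)T(a_k)\big)\le\frac{z\,m_k^2}{2(R-1)},$$

so $s_k\le z$. The functions $u_k$ therefore form a plan.

For $h<s_k$, the integrand of (4) is $(R-1)T(m_k)+Ra_km_k$, which is at least $(R-1)T(m_k)+b_k^+v_k$. For $h\ge s_k$ it is at least $b_k^+v_k$. So (5) implies (4) for every $z$, and the whole stage is $(R+1)$-safe by Lemma 3. The stages with $m_k+1\le R$ serve only the preferred job, and they preserve safety by Lemma 1.

Now take an arbitrary instance. Until the ranking is contradicted, the run agrees with the run on some correctly ranked instance, so it is safe. By continuity it is safe at the switch, and Round Robin keeps it safe. At the final time, safety reads $\mathrm{ALG}\le(R+1)\mathrm{OPT}$. ∎

**Proof of Proposition 8.** Replace (5) by

$$(R-2)T(m_k)s+\int b_k^+v\ge d_k+e_k,$$

where $e_k$ refers to the algorithm's own plan. Since $e_k\le\Phi_k+m_kP_k$, we have

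$$d_k+e_k\le\int_0^z\big(2m_ka_k-(R-2)T(a_k)\big)\le\frac{2zm_k^2}{R-2},$$

so again $s_k\le z$. The proof of Theorem 7, with (3) in place of (4), shows that the algorithm is $R$-robust.

Fix $k<n$ and repeat the proof of Theorem 6 on the stages $i\le k$. In Lemma 4, set the later $g_i$ to zero. Call a stage low if

$$s_i\le\frac{R\sigma_i+e_i/T(m_i)}{R-2}.$$

This threshold is nondecreasing in $i$. By summation by parts and Lemma 5, the low stages contribute at most

$$L=\frac1{R-2}\Big(RE^*+e_k+\sum_{i<k}\frac{2e_i}{m_i+1}\Big).$$

The argument for high stages is unchanged, so $e_{k+1}\le2\sum_{i\le k}X_i\le8E^*+4L$. Using $e_k\le e_{k+1}$, we obtain

$$(R-6)\,e_{k+1}\le(12R-16)E^*+8\sum_{i<k}\frac{e_i}{m_i+1}.$$

The excess is at most $e_n$. The discrete Grönwall inequality and $\sum_{i<n}1/(m_i+1)\le\ln n$ give the stated bound. ∎

**Proof of Theorem 9.** We use the following facts from Benomar & Perchet (2026, Algorithm 1 and Theorems B.1, C.1 and D.1) about MRC with parameter $\rho$.

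- It is $\rho$-robust and flat, and its pack never stands above the preferred job $k$.
- It raises the pack exactly when $F=\rho\Phi$ and $\rho(1+|\{i:x_i>x_k\}|)$ is less than the number of unfinished jobs.
- While raising the pack, it maintains $F=\rho\Phi$.

The count $|\{i:x_i>x_k\}|$ cannot increase while $k$ is preferred. So if the level rises in stage $k$, then $F=\rho\Phi$ when job $k$ completes.

Take $\rho=2R$, and let $s_k$ be the level at that completion. Fix an $R$-robust competitor, with $u^*_k$, $e^*_k$, $U_k$, $\sigma_k$ and $E^*$ as before. We show by induction that $s_k\le\sigma_k$. This is immediate if $s_k=s_{k-1}$. Otherwise Lemma 2, applied with $2R$, gives

$$(2R-2)T(m_k)s_k\le d_k-R\Phi_k+\sum_{i<k}m_is_i.$$

By induction, Lemma 5 and $U_k\le T(m_k)\sigma_k$, the last sum is at most $e^*_k$. Now apply (2) to the competitor, and use $(m_k+1)u\ge2T(u)$ and $au\le T(a)+T(u)$:

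$$d_k+e_k^*-R\Phi_k\le\int\big((R-2)T(u^*_k)+Ra_ku^*_k-R\,T(a_k)\big)\le(2R-2)U_k.$$

Thus $s_k\le\sigma_k$. The excess of MRC is at most $\sum_{k<n}m_k\sigma_k\le E^*$. ∎

### A.4 The lower bound

**Proof of Lemma 10.** Let $G$ take values in $\{1,\dots,\Theta\}$ with $\Pr(G\ge j)=j^{-2}$. As $\Theta\to\infty$,

$$\mathbb E[G^2]=2\ln\Theta+O(1),\qquad S:=\sum_j\frac{\Pr(G\ge j)^2}{\Pr(G=j)}=\tfrac12\ln\Theta+O(1).$$

Fix $\Theta$ and $\eta<1/9$ with $(1-9\eta)(1+\eta)^{-7}\,\mathbb E[G^2]/S>c$. Write $\bar G=\mathbb EG$ and $\hat G=\mathbb E[G^2]/\bar G$. Put $\ell_0=1$, and choose large integers $K,B,\ell_1,\dots,\ell_K$ in this order.

*The game.* A *0-spell* is one wet day followed by $K$ dry days. An *$i$-spell* draws a fresh copy of $G$. It consists of $G$ *batches*, each made of $B$ independent $(i-1)$-spells, followed by $K\ell_i$ dry days. Its expected number of wet days is $\nu_i=(B\bar G)^i$.

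The random pattern is one $K$-spell, padded with dry days to a common length $H$. It contains $\nu_K/\nu_i$ spells of level $i$ in expectation. For $i=0,\dots,K$, set

$$\mu_i=2\nu_i/\ell_i^2,\qquad \mu_i\alpha_i=1/(K\ell_i).$$

*Offline cost.* For $i\ge1$, let $L_i$ be the largest possible total length of the batches of an $i$-spell. It does not depend on $\ell_i$. At the start of each $i$-spell, set

$$y_i=(1+\eta)\ell_iG/\hat G+L_i,$$

and let $y_i$ fall by one each day until it is zero. For large $K$ and $\ell_i$, it reaches zero within the spell and costs at most $(1+\eta)^3\nu_i(G/\hat G)^2$.

These leases cover a wet day unless the draws of its $K$ enclosing spells sum to less than $K\hat G/(1+\eta)$. The expected number of wet days whose enclosing spells have draws $(j_1,\dots,j_K)$ is

$$\nu_K\prod_i\frac{j_i\Pr(G=j_i)}{\bar G}.$$

This is $\nu_K$ times a product distribution whose coordinates are bounded and have mean $\hat G$. By Hoeffding's inequality, the expected number of uncovered days is $\nu_K$ times a quantity exponentially small in $K$. Cover each of them by setting $y_0=K$, at cost $K(K+1)$. For large $K$,

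$$\mathbb E\,\mathrm{off}(W)\le(1+\eta)^4K\nu_K\,\bar G^2/\mathbb E[G^2].\tag{8}$$

*Online cost.* Put $\zeta_i=\min\{K,y_i/\ell_i\}$. On every wet day, $\sum_i\zeta_i\ge(1-4\eta)K$.

Fix an $i$-spell with $i\ge1$, and condition on all draws made before it starts. Let $N_j$ be the number of wet days in its batch $j$, and let $Z_j$ be the largest value of $\zeta_i$ on those days. Since the strategy is online, $(N_j,Z_j)$ has the same law given $G\ge j$ as given $G=j$.

The count $N_j$ is a sum of $B$ independent copies of a variable whose largest and smallest values differ by a factor of at most $\Theta^K$. For large $B$, therefore, $\mathbb E[N_j^2]\le(1+\eta)^2(B\nu_{i-1})^2$.

Put $\kappa=\bar G^2/((1+\eta)^2S)$. By two applications of Cauchy–Schwarz, the expected sum of $\zeta_i$ over the wet days of the spell is at most

$$(1+\eta)B\nu_{i-1}\sum_j\Pr(G\ge j)\,\mathbb E[Z_j^2\mid G=j]^{1/2}\le\nu_i\sqrt{\mathbb E[Z_G^2]/\kappa}\le\frac{\nu_i}2+\frac{\nu_i\,\mathbb E[Z_G^2]}{2\kappa}.$$

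The spell ends with $K\ell_i$ dry days, and $y_i$ falls by at most one per day. So the rent paid on band $i$ during the spell is at least $\mu_i(\ell_iZ_G)^2/2=\nu_iZ_G^2$. Similarly, a 0-spell pays at least $\zeta_0^2$ on band 0, and $\zeta_0\le\kappa/2+\zeta_0^2/(2\kappa)$. Summing over all spells,

$$(1-4\eta)K\nu_K\le\frac{(K+\kappa)\nu_K}2+\frac{\mathbb E\,\mathrm{cost}}{2\kappa}.$$

For $K\ge\kappa/\eta$ this gives $\mathbb E\,\mathrm{cost}\ge(1-9\eta)\kappa K\nu_K$. By (8) and the choice of $\Theta$ and $\eta$, this exceeds $c(1+\eta)\,\mathbb E\,\mathrm{off}(W)$. ∎

**Proof of Lemma 11.** Choose $\Gamma$ so that every $\Gamma\alpha_i$ is an integer, and

$$\Gamma\alpha_i\ge\frac{2(A+1)}\eta,\qquad \Gamma\ge\frac{2C(2A+1)}\eta\max_W\mathrm{off}(W).\tag{9}$$

We will take $\delta\le1/8$ small and then $\xi$ small, both independent of $R$. Put $\lambda=\delta/\Gamma$. Given $R>2$, take $J$ large and then $M_0$ large. Set

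$$n=3^JM_0,\qquad \bar m=\lceil R(A+\tfrac14)\rceil-1,\qquad k_0=n-\bar m.$$

*The common prefix.* A *layer* $(M,\mu)$ adds $\mu$ to the sizes of the last $M$ jobs. It occupies an interval of heights of length $\mu$, on which $a_k=(M-m_k)^+$. It contributes $\mu(m_ka_k-(R-1)T(a_k))$ to $d_k$. Call $\mu T(M)$ its *weight*. The sizes $p_1,\dots,p_{k_0}$ are given by the following layers:

- a *unit layer* $(\bar m+A,1)$;
- for each band $i$, a layer $(\bar m+\Gamma\alpha_i,\lambda\mu_i)$, whose interval is $I_i$;
- a *reserve*, consisting of layers with $M=3^jM_0$ and weight $\omega$ for $j=1,\dots,J$, and a *base layer* with $M=n$ and weight $\omega/(R-2)$.

Call the stages from $k_0-\Gamma\max_i\alpha_i$ to $k_0$ *late*, and the stages before them *early*. At late stages the contributions to $d_k$ behave as follows.

- The contribution of the bands is $O(\delta R)$ in absolute value, with a constant independent of $R$. Choose $\delta$ to make it at most $R/16$.
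- The contribution of the reserve, divided by $\omega$, tends to $-(R-1)(J+\frac1{R-2})$ as $M_0\to\infty$.
- The contribution of the unit layer is zero until stage $k_0-A$. It then has increments $m_k+1-Ra_k\ge R/4$, the last of which is at most $R/4+1$.

We may therefore choose $\omega>0$ so that $d_{k_0}=-R\delta$, and $J\omega$ stays bounded. Take $J$ so large that $\omega/(R-2)\le\eta\lambda\min_W\mathrm{off}(W)$.

For large $M_0$, the joint contribution of the bands and the reserve varies by at most $R/4$ over the late stages. Hence $d_k\le-R\delta$ at every late stage, and $d_{k_0}-d_{k_0-1}\le R/2+1$. The integral of $a_k$ over the reserve tends to zero as $M_0\to\infty$, uniformly in $k$. We make it at most $\eta\delta/\bar m$. For small $\delta$ we then also have $P_{k_0}\le A+1$.

*The pattern.* The definition of the demand gives

$$d_{k+1}-d_k=(m_k-R)p_{k+1}-RP_k,\tag{10}$$

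$$(m_k-R)(p_{k+1}-p_k)=(R+1)p_k+d_{k+1}-2d_k+d_{k-1}.\tag{11}$$

For $k_0\le k<k_0+H$ we have $RA/2\le m_k-R\le RA$. In particular $m_{k_0+H}\ge A$. Use (10) to define $p_{k_0+1},\dots,p_{k_0+H}$ so that

$$d_{k_0+t}=(1-\eta)R\delta\ \text{ on wet days},\qquad d_{k_0+t}=-R\delta\ \text{ on dry days}.$$

Give all remaining jobs the size $p_{k_0+H}$. This defines $p^W$, and $p_{k_0+t}$ depends only on $W\cap[1,t]$.

For $k_0\le k<k_0+H$, the second difference in (11) is at least $-R/2-1$. Since $p_{k_0}\ge1$, induction gives

$$p_{k+1}-p_k\ge1/(2A).\tag{12}$$

So $p^W$ is correctly ranked. Day $H$ is dry, and by (11) the demand stays at most $-R\delta$ after it.

By (10), $p_{k+1}\le3P_k/A$ in the same range, so $P_k\le e^3(A+1)$ up to day $H$. On these days $\Phi_k=(m_kP_k-d_k)/(R-1)$ is therefore at most a constant $C_A$ that depends only on $A$.

*Part (a).* Let $y$ attain $\mathrm{off}(W)$, and note that $y_{t,i}\le H-t$. Take the plan with $u_k=m_k$ on the base layer at every stage, $u_{k_0+t}=y_{t,i}$ on $I_i$, and $u_k=0$ elsewhere. Its cost is

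$$\sum_kc_k\le\lambda\,\mathrm{off}(W)+\frac\omega{R-2}\le(1+\eta)\lambda\,\mathrm{off}(W)\le\eta\delta.$$

We check (3), whose left side is nonnegative for this plan.

- At late stages, on dry days and after day $H$, we have $d_k+e_k\le0$.
- On a wet day, (9) gives $b_k\ge R(\Gamma\alpha_i-A-1)\ge(1-\frac\eta2)R\Gamma\alpha_i$ on $I_i$. The left side of (3) is then at least $(1-\frac\eta2)R\delta\ge d_k+e_k$.
- At an early stage, only the reserve matters. Per unit of height, the base layer contributes $RT(n)-n^2\ge(R-2)T(n)$ to the left side of (3) minus its right side. In total it contributes at least $\omega$. Each other reserve layer contributes at most $\omega$ to $d_k$, and contributes a positive amount only if $M/3<m_k<M$. This holds for at most one of them.

By Lemma 3, moving in straight lines between the states is $R$-safe. A numerical algorithm can follow this schedule and switch to Round Robin as soon as an observation contradicts $p^W$. It is $R$-robust by Lemma 1, which proves (a).

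*Part (b).* By (a) and (9), the excess $E$ of the ordinal algorithm on any $p^W$ satisfies $(2A+1)E\le\eta\delta$.

Let $k=k_0+t$ with $t<H$. If some job $j>k$ were complete at $t_k$, then (12) would give $c_k=t_k-P_k\ge p_{k+1}-p_k>E$, which is impossible. Now take two patterns that agree through day $t$. Their runs agree until some job $j>k$ completes in one of them, and this happens after $t_k$. So they have the same profile $u_k$. The averages $y_{t,i}$ are therefore online, and they form a strategy by (1).

On a wet day, Lemma 2 with $(1+\xi)R$ in place of $R$ gives

$$\int\big(T(u_k)+a_ku_k\big)\ge\frac{(1-\eta)\delta-\xi C_A}{1+\xi}\ge(1-2\eta)\delta,$$

provided $\xi$ is small enough. We bound the left side from above. Lemma 5 gives $\int T(u_k)\le E$. The reserve contributes at most $\eta\delta$ to $\int a_ku_k$. On $I_i$ we have $a_k\le\Gamma\alpha_i+2A$, and at all remaining heights $a_k\le2A$. The left side is thus at most

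$$(2A+1)E+\eta\delta+\delta\sum_i\mu_i\alpha_iy_{t,i}.$$

Hence the coverage is at least $1-4\eta$. ∎

**Proof of Theorem 12.** Apply Lemma 11 with $C=4$ to the game of Lemma 10. Suppose that an algorithm has excess at most $c\,V_R(p^W)$ for every $W$. By (b), it yields an online strategy with coverage $1-4\eta$. By Lemma 2, the cost of this strategy is at most the excess divided by $\lambda$. By (a), this is at most $c(1+\eta)\,\mathrm{off}(W)$ on every pattern, contradicting Lemma 10. ∎

**Proof of Proposition 13.** We may assume $c\ge1$. Take $H=2$, the single pattern $\{1\}$, and one band with $\mu=\alpha=1$, so that $\mathrm{off}(W)=1$. Apply Lemma 11 with $\eta=1/8$, $C=c$ and $A>8c$.

Suppose that a flat algorithm has excess $E\le c\,V_R(p^W)\le2c\lambda$. At $k=k_0+1$, part (b) gives $\int u_k\ge\lambda/2$. Flatness means that $u_k$ takes only the values $0$ and $m_k$. By Lemma 5,

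$$E\ge\int T(u_k)=\frac{m_k+1}2\int u_k\ge\frac{A\lambda}4>2c\lambda,$$

a contradiction. ∎
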